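# ON THE MIGRATION OF MODES OF GAUSSIAN KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A mode of a univariate Gaussian kernel density estimator can be followed continuously as the bandwidth decreases. We ask how far it can travel, in units of the starting bandwidth. The greatest such distance, over all modes and bandwidths, is at most of order $n^{1/2}$ for any $n$ data points. For a random sample from any distribution whatever, it is with high probability at most of order $(\log n)^{1/2}$. Both orders are attained. The exact order is $(\log n)^{1/4}$ for bandwidths below a small constant, on a compact interval around which the density is positive and twice continuously differentiable, with nondegenerate stationary points. These bounds give a local form of Silverman's monotonicity theorem. We also follow the single mode that exists at large bandwidths, which starts at the sample mean and ends at an observation. That observation is selected without any tuning parameter. It has breakdown point one half, is consistent for the mode of every unimodal distribution whose mode is unique, and attains the minimax rate for unimodal densities with a power-type peak or pole of unknown order.

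*Key words and phrases:* Bandwidth, breakdown point, density estimation, heat equation, mode estimation, mode tree, scale space.

## 1. Introduction

Silverman's (1981) test for multimodality rests on a property of the normal kernel: the number of modes of the density estimator on the whole line does not increase with the bandwidth. In applications the modes are often counted on a compact interval, and there the property fails, because modes can cross the endpoints. Hall and York (2001) addressed this difficulty by following individual modes as the bandwidth decreases, remarking that their positions may migrate slightly. They also recovered monotonicity on a fixed interval, with high probability, for smooth densities and bandwidths not much smaller than $n^{-1/5}$. In the present paper we ask how slight the migration is, and where it ends.

The velocity of a mode, $-h\hat f_h'''/\hat f_h''$, gives no answer, since the denominator may be arbitrarily small. An elementary argument shows that a mode present at bandwidth $h$ subsequently moves by at most $2nh$. We show that the true worst case is of order $n^{1/2}h$. For independent and identically distributed data it falls to $(\log n)^{1/2}h$, with no condition on the distribution, and on an interval where the density is suitably regular it falls to $(\log n)^{1/4}h$.

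The three orders have a common source. A mode can cross $L$ bandwidths only if the estimator is flat there to within a factor $e^{-cL^2}$, and such flatness imposes about $L^2$ conditions on the data. Meeting them requires about $L^2$ observations. Under an arbitrary distribution each condition fails with probability bounded away from zero, and under a regular density each holds only with probability $e^{-cL^2}$.

Control of migration also has a consequence for estimation. The highest point of a kernel estimator becomes erratic when the bandwidth is too small. A mode that is followed continuously almost stops moving once noise dominates. One may therefore estimate the mode of a unimodal distribution by following it from infinite bandwidth to zero, without ever choosing a bandwidth.

Related work on the paths of modes includes scale-space filtering (Witkin (1983)), the mode tree of Minnotte and Scott (1993), and the theory of Chaudhuri and Marron (2000). Lindeberg (1992) studied the velocity of critical points, and Loog, Duistermaat and Florack (2001) studied regions to which they are confined. Mammen, Marron and Fisher (1992) and Geshkovski, Rigollet and Sun (2024) counted the modes at a given bandwidth. We know of no earlier determination of the distance that they travel.

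Coarse-to-fine mode seeking is an established computational device; see Blake and Zisserman (1987), Griffin and Lillholm (2003), and Shen, Brooks and van den Hengel (2007). Among statistical methods, the closest are those based on nested intervals, such as the half-sample mode (Robertson and Cryer (1974); Bickel and Frühwirth (2006)), which has breakdown point one half. Arias-Castro, Qiao and Zheng (2022) showed that recursive refinement of a histogram attains the minimax rate at a peak of unknown order. Their result holds in any dimension and without unimodality. It assumes compact support, and involves two tuning constants that must exceed a threshold depending on the density. Ours is univariate and assumes unimodality, but needs no tuning constant or tail condition, and covers poles. Nested intervals confine an estimate by construction, whereas for a mode of a kernel estimator confinement has to be proved.

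Section 2 defines tracks of modes and relates them to monotonicity. Section 3 states the main results, and Section 4 gives the proofs.

## 2. Mode Tracks and Their Properties

### 2.1. Following a mode

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\phi_h(x)=h^{-1}\phi(x/h)$ and $\bar\Phi=1-\Phi$. Given data $X_1,\ldots,X_n$, with empirical distribution $F_n$, define

$$\hat f_h(x)=n^{-1}\sum_{i=1}^n\phi_h(x-X_i).$$

A *mode* is a local maximum. Since $\phi''>0$ outside $[-1,1]$,

$$\text{every mode of }\hat f_h\text{ lies within }h\text{ of an observation.}\tag{2.1}$$

A *track* is a continuous function $s\mapsto x_s$, defined on $(0,h]$ or on $(0,\infty)$, such that each $x_s$ is a mode of $\hat f_s$. Hall and York (2001, Theorem 2.1) followed a mode as far as a bandwidth at which three derivatives vanish together. A classical argument, going back to Sturm (see Angenent (1988)), carries it past such points, where it may branch.

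**Theorem 2.1.** *For any data and any $h>0$, every mode of $\hat f_h$ is the value $x_h$ of some track on $(0,h]$. Tracks that start from different modes of $\hat f_h$ never meet. Every track converges to an observation as $s\downarrow0$.*

### 2.2. Migration, and monotonicity on an interval

Define the *maximal migration* by

$$M_n=\sup\,|x_s-x_h|/h,\tag{2.2}$$

where the supremum is over all tracks and all $0<s<h$ in their domains. By (2.1), $M_n\le 2n$.

Let $N(\mathcal I,h)$ be the number of modes of $\hat f_h$ in an interval $\mathcal I$, and let $\mathcal I^{r}$ be the set of points within distance $r$ of $\mathcal I$. Theorem 2.1 gives

$$N(\mathcal I,h)\le N(\mathcal I^{M_nh},s)\quad\text{for all }\mathcal I\text{ and all }0<s<h.\tag{2.3}$$

When $\mathcal I$ is the whole line this is Silverman's theorem. A bound on $M_n$ makes that theorem local.

### 2.3. The foot of the principal track

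If $h$ exceeds the range of the data then $\hat f_h$ is strictly concave on their convex hull. It therefore has one mode, which tends to the sample mean as $h\to\infty$. We call a track on $(0,\infty)$ a *principal track*, and its limit $\hat\theta=\lim_{s\downarrow0}x_s$ its *foot*.

If the principal track branches we may take the leftmost foot, although our results hold for every choice. The foot is an observation, and is equivariant under changes of location and scale.

## 3. Theoretical Results

### 3.1. Migration without regularity conditions

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following hold for $n\ge2$.*

(a) *For every dataset, $M_n\le Cn^{1/2}$. For all large $n$ there is a dataset with $M_n\ge n^{1/2}/17$.*

(b) *If the data are independent with an arbitrary common distribution $F$, then*

$$P(M_n>y)\le e^{-cy^2}\quad\text{for all }y\ge C(\log n)^{1/2}.$$

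*If $F$ is exponential then $P\{M_n\ge0.3(\log n)^{1/2}\}\to1$.*

Part (b) allows atoms, singular components and arbitrarily heavy tails. With probability tending to 1, uniformly in $F$, inequality (2.3) holds with a margin $Ch(\log n)^{1/2}$ for all intervals and bandwidths at once. They may therefore be chosen after seeing the data. Our constant $C$ is large, and we have not tried to reduce it.

### 3.2. Migration where the density is regular

Let $M_n(\mathcal I,\delta)$ be the supremum at (2.2) restricted to $h\le\delta$ and $x_h\in\mathcal I$. The next result uses essentially the conditions of Hall and York (2001, Theorem 3.4), together with positivity of the density.

**Theorem 3.2.** *Let the data be a random sample from $F$, and let $\mathcal I$ be a compact interval of positive length. Assume that $F$ has a positive, twice continuously differentiable density $f$ on an open interval containing $\mathcal I$, and that $f'$ and $f''$ have no common zero in $\mathcal I$. Then, for all sufficiently small $\delta>0$,*

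$$P\{c(\log n)^{1/4}\le M_n(\mathcal I,\delta)\le C(\log n)^{1/4}\}\to1,$$

*where $c,C>0$ are absolute constants.*

Our lower bound comes from bandwidths close to $n^{-1}$. The exponent $1/4$ arises from probabilities of size $e^{-cL^4}$, like those of holes in the zero set of a Gaussian entire function (Sodin and Tsirelson (2005)).

### 3.3. Robustness and consistency of the foot

Call $F$ *unimodal about* $\theta$ if it is convex on $(-\infty,\theta)$ and concave on $(\theta,\infty)$. It then consists of a density $f$ and possibly an atom at $\theta$. Let $U(y)$ be the length of the level set $\{f>y\}$, and put

$$G(r)=F(\{\theta\})+\int_0^\infty U(y)\,I\{U(y)\le r\}\,dy .$$

This is the excess mass (Müller and Sawitzki (1991)) above the height at which the level sets shrink to length $r$. Write $\|\cdot\|$ for the supremum norm. The following result is deterministic.

**Theorem 3.3.** (a) *If $r,\eta>0$ and at least $(1+\eta)n/2$ observations lie in $[x_0-r,x_0+r]$, then $|\hat\theta-x_0|\le C_\eta r$, where $C_\eta$ depends only on $\eta$.*

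(b) *If $F$ is unimodal about $\theta$, $r>0$, $G(r)>0$ and*

$$\|F_n-F\|\le\tfrac12\,G(r)^{1/2}\,\phi\{3G(r)^{-1/2}\},$$

*then $|\hat\theta-\theta|\le6r$.*

By (a), the breakdown point of $\hat\theta$ is one half. If $F$ is unimodal about only one point then $G(r)>0$ for every $r>0$, since otherwise $f$ would have a flat top. In that case (b) shows that $\hat\theta\to\theta$ whenever $\|F_n-F\|\to0$, and so almost surely under random sampling.

### 3.4. Rate of convergence of the foot

**Theorem 3.4.** *Let the data be a random sample from a density $f$ that is unimodal about $\theta$. Assume that, for positive constants $a_0,a_1,a_2$ and all $0<|x|\le a_0$, either*

(i) *$a_1|x|^p\le f(\theta)-f(\theta+x)\le a_2|x|^p$, where $p>0$; or*

(ii) *$a_1|x|^p\le f(\theta+x)\le a_2|x|^p$, where $-1<p<0$.*

*Put $\beta=2p+1$ in case* (i) *and $\beta=p+1$ in case* (ii)*. Then*

$$P(|\hat\theta-\theta|>r)\le C\exp(-cnr^\beta)\quad\text{for all }n\text{ and all }0<r\le1,$$

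*where $c,C>0$ depend only on $p,a_0,a_1,a_2$.*

Thus the same estimator converges at rate $n^{-1/5}$ for normal or Cauchy data, at rate $n^{-1/3}$ for Laplace data, and at rate $n^{-2}$ at a pole like $|x|^{-1/2}$.

The usual two-point argument shows that the exponent $nr^\beta$ is optimal. Take $\theta=0$ and $r$ small. Let $\omega$ be the piecewise linear homeomorphism that sends $r$ to $0$ and is the identity outside $[-2r,2r]$. The density proportional to $f\circ\omega$ has mode $r$, and satisfies the same condition with constants changed by bounded factors. Its squared Hellinger distance from $f$ is $O(r^\beta)$. By Le Cam's inequality (Tsybakov (2009, Chapter 2)), under one of these two densities any estimator errs by $r/2$ or more with probability at least $\frac14\exp(-Cnr^\beta)$. Additional smoothness permits faster rates with a tuned bandwidth (Klemelä (2005)), and we do not claim those for $\hat\theta$.

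## 4. Technical Arguments

Put $u(x,t)=\hat f'_{\sqrt t}(x)$, so that $u_t=\frac12u_{xx}$, and put $f_h=F*\phi_h$. Since $\int|\phi''|<1$, integration by parts gives

$$h^2\|\hat f_h'-f_h'\|\le\|F_n-F\|.\tag{4.1}$$

We use the DKW inequality, $P(\|F_n-F\|>z)\le2e^{-2nz^2}$ (Massart (1990)). Positive constants $c,C$ may change from line to line. They are absolute in Sections 4.2–4.4.

### 4.1. Proof of Theorem 2.1

The real zeros of the entire function $u(\cdot,t)$ lie in the convex hull of the data, and so are finite in number. Let $x_0$ be a zero of $u(\cdot,t_0)$ of multiplicity $k$. Taylor expansion and the heat equation give, as $\tau\downarrow0$,

$$\tau^{-k/2}u(x_0+\tau^{1/2}z,t_0-\tau)\to a\,\mathrm{He}_k(z),\qquad \tau^{-k/2}u(x_0+\tau^{1/2}z,t_0+\tau)\to a\,i^{-k}\mathrm{He}_k(iz),$$

locally uniformly in complex $z$. Here $a\ne0$, and the Hermite polynomial $\mathrm{He}_k$ has $k$ simple real zeros.

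By Hurwitz's theorem these limits account for all the zeros near $x_0$, and nonreal zeros come in conjugate pairs. Hence for $t$ slightly less than $t_0$ there are $k$ simple real zeros near $x_0$. For $t$ slightly greater there is one simple real zero if $k$ is odd, and none if $k$ is even. In particular, any compact range of $t>0$ contains only finitely many multiple real zeros.

If $x_0$ is a mode then so is the leftmost of the $k$ branches below it, and the implicit function theorem continues this branch while it is simple. A track that approaches a time $t_0>0$ from above has a limit, since its set of limit points is connected and finite. Just above $t_0$ it is the only real zero near that limit. Therefore the limit is a mode, and no other track arrives there. This proves the first two assertions. The third follows from (2.1) and continuity.

### 4.2. Consequences of a long migration

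Let $q_d(t)=d\,t^{-3/2}\phi(d/t^{1/2})$ be the density of the time at which Brownian motion first reaches a point at distance $d$. Our first lemma is a form of the maximum principle.

**Lemma 4.1.** *Suppose that a track visits points $a$ and $b$ at bandwidths in $[h_1,h]$, where $h_1>0$, and that $x$ lies strictly between $a$ and $b$. Then*

$$|\hat f_h'(x)|\le\sum_{y\in\{a,b\}}\int_{h_1^2}^{h^2}|u(y,t)|\,q_{|x-y|}(h^2-t)\,dt .$$

*If $x_h=a$, the term $y=a$ may be omitted.*

**Proof.** Let $W$ be Brownian motion started at $x$. Then $u(W_v,h^2-v)$, for $0\le v\le h^2-h_1^2$, is a bounded martingale. Stop it when $W_v$ first equals $a$, $b$, or the position of the track at bandwidth $(h^2-v)^{1/2}$. One of these must happen, since a path that stays between $a$ and $b$ meets the track. As $u$ vanishes on the track, optional stopping gives the bound. If $x_h=a$, the path must meet the track or $b$, so we need not stop at $a$. ∎

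Define $V(b,h)=\int_0^{h^2}|u(b,t)|\,dt$. Since $|\phi'_{\sqrt t}(y)|=q_{|y|}(t)$,

$$V(b,h)\le n^{-1}\sum_i2\bar\Phi(|b-X_i|/h)\le1.\tag{4.2}$$

The function $q_d$ increases on $(0,d^2/3)$. So for $\Lambda\ge2$ and $b=x+\Lambda h$, Lemma 4.1 shows that

$$x_h<x\ \text{ and }\ h^2|\hat f_h'(x)|>\Lambda\phi(\Lambda)V(b,h)\quad\text{imply}\quad x_s<b\ \text{ for all }s\le h.\tag{4.3}$$

Next we show that a long migration forces the data to be evenly spread on a scale much finer than the bandwidth. From now on $L$ exceeds a large absolute constant. Put $\ell=L/4$ and $m=\lfloor\ell^2/400\rfloor$, and define the *cells*

$$J_j=\big((200j-50)/\ell,\ (200j+50)/\ell\big),\qquad1\le j\le m.$$

Given a centre $x_0$ and a scale $h_0$, put $Y_i=(X_i-x_0)/h_0$ and

$$T(y)=\sum_i\psi(y-Y_i),\qquad\psi(y)=e^{-y^2/2}\,\frac{2(1-\cos\ell y)}{(\ell y)^2}.$$

Then $\psi(0)=1$, $\psi(y)\ge\frac12$ for $|y|\le1/\ell$, and $0\le\psi(y)\le\min\{e^{-y^2/2},4(\ell y)^{-2}\}$.

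Let $\mathcal F_\epsilon$ be the event that $|T(y)-T(0)|\le\epsilon$ for all $|y|\le\ell$. Let $\mathcal O$ be the event that every cell contains some $Y_i$. Put $\mu(y)=n\{F_n(x_0+h_0y)-F_n(x_0)\}$.

**Lemma 4.2.** *Suppose that a track visits both of $x_0\pm3Lh_0$ at bandwidths in $[h_0/6,h_0]$, and that for some $\lambda\ge0$ and $A>0$,*

$$|\mu(y)-\lambda y|\le A(1+|y|)^3\quad\text{for all }y.\tag{4.4}$$

*Then $\mathcal F_\epsilon$ holds with $\epsilon=Ae^{-L^2/3}$. If also $\max(A,\lambda)\le e^{L^2/200}$, then $\mathcal O$ holds.*

**Proof.** Put $g(z)=\sum_i\exp\{-(z-Y_i)^2/2\}$. Integration by parts gives

$$\sum_i\phi_s'(y-Y_i)=\int\phi_s''(y-v)\{\mu(v)-\lambda v\}\,dv.\tag{4.5}$$

This is at most $CAL^3$ in absolute value when $y=\pm3L$ and $\frac16\le s\le1$. Apply Lemma 4.1 at bandwidth $h_0$, noting that $\int_0^1q_d\le e^{-2L^2}$ for $d\ge2L$. On integrating the resulting bound for $g'$ we obtain

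$$|g(y)-g(0)|\le CAL^4e^{-2L^2}\quad\text{for real }|y|\le L.$$

For complex $z$ we have

$$g(z)-(2\pi)^{1/2}\lambda=\int(v-z)e^{-(z-v)^2/2}\{\mu(v)-\lambda v\}\,dv,$$

so $|g(z)-g(0)|\le CAL^4e^{L^2/2}$ for $|z|\le L$.

The two-constants theorem (Ransford (1995, Section 4.3)) states that an analytic function bounded by $K_2$ in a domain, and by $K_1\le K_2$ on a boundary set of harmonic measure $w$ at $z$, is bounded by $K_1^wK_2^{1-w}$ at $z$. In either half of the disc $|z|<L$, the real diameter has harmonic measure at least $1-(4/\pi)\arctan\frac12>\frac25$ at points with $|z|\le L/2$. Hence

$$|g(z)-g(0)|\le CAL^4e^{-L^2/2}\quad\text{for }|z|\le L/2.$$

The first assertion now follows from the identity

$$T(y)=\ell^{-1}\int_{-\ell}^{\ell}(1-|\xi|/\ell)\,e^{-\xi^2/2}\,g(y+i\xi)\,d\xi .$$

For the second, put $\rho=\max_{|y|\le\ell}T(y)$. The track passes through $x_0$, so some $|Y_i|\le1$ by (2.1), and $\rho\ge1$. By the first assertion, $T\ge\rho-0.1$ on $[-\ell,\ell]$.

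Each subinterval of $[-\ell,\ell]$ of length at most $1/\ell$ contains at most $2\rho$ of the $Y_i$. The centre $y$ of a cell lies in $[0,\ell/2]$, so by (4.4) the points outside $[-\ell,\ell]$ contribute at most $C(A+\lambda)L^3e^{-L^2/128}\le0.1$ to $T(y)$. If the cell were empty we would have

$$T(y)\le0.1+2\sum_{j\ge50}8\rho/j^2\le0.1+\rho/3<\rho-0.1,$$

a contradiction. ∎

### 4.3. The probability of flatness

The proof of the next lemma uses the familiar Littlewood–Offord device of conditioning on all but a few independent variables.

**Lemma 4.3.** *Let the $Y_i$ be the points of a Poisson process with finite intensity measure.*

(a) *For any intensity, $P(\mathcal F_{0.1}\cap\mathcal O)\le e^{-cL^2}$. This remains true if two fixed points are added.*

(b) *If the intensity has a density between $\lambda/2$ and $2\lambda$ on $[0,\ell]$, where $\lambda>0$, then for all $\epsilon>0$,*

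$$P(\mathcal F_\epsilon\cap\mathcal O)\le(C\epsilon)^m,\qquad P(\mathcal F_\epsilon)\le\{C(1+\epsilon)(\ell/\lambda)^{1/2}\}^m.$$

**Proof.** If two configurations satisfy $\mathcal F_\epsilon$, the difference $D$ of their functions $T$ satisfies

$$|D(y)-D(0)|\le2\epsilon\quad\text{for }|y|\le\ell.\tag{4.6}$$

Differentiation shows that $\psi'\le-\ell/20$ on $[\pi/\ell,(\pi+1)/\ell]$, and that $|\psi'(y)|\le4\ell(\ell y)^{-2}$ for $|y|\ge8/\ell$. Put $J_0=\{0\}$. If $y$ is within $5/\ell$ of $J_j$, it is at least $95|i-j|/\ell$ from $J_i$. Therefore

$$\sum_{i\ne j}\sup_{v\in J_i}\{\psi(y-v)+\ell^{-1}|\psi'(y-v)|\}\le0.01.\tag{4.7}$$

(a) If at least half the cells have intensity at most 1, then $P(\mathcal O)\le(1-e^{-1})^{m/2-2}$.

Otherwise, from each cell $J_j$ of intensity greater than 1, split off an independent Poisson process of total intensity 1. Represent it as the first $\nu_j$ terms of a sequence of independent points of $J_j$, where $\nu_j$ is Poisson with mean 1. Condition on the remainder of the process, the sequences, the set $\mathcal J=\{j:\nu_j\le1\}$, and the $\nu_j$ with $j\notin\mathcal J$. The $\nu_j$ with $j\in\mathcal J$ are then independent, and equally likely to be 0 or 1.

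Suppose that two outcomes differ in $\nu_j$, and let $y$ be the point of $J_j$ present in just one of them. By (4.7), $|D(y)-D(0)|\ge0.98$. So by (4.6) at most one outcome satisfies $\mathcal F_{0.1}$, and

$$P(\mathcal F_{0.1})\le E(2^{-|\mathcal J|})\le(1-e^{-1})^{m/2}.$$

(b) For the first bound, condition on the cell counts, all assumed positive, and select one point at random in each cell. Condition further on all other points, and on which of the 100 subintervals of length $1/\ell$ in its cell contains each selected point. The selected points are then independent, with densities at most $4\ell$.

Given two outcomes, let $d$ be the largest difference between corresponding selected points. Let $y$ lie $\pi/\ell$ to the right of the subinterval in which it occurs. By (4.7), $|D(y)-D(0)|\ge0.03\,\ell d$. Hence the outcomes satisfying $\mathcal F_\epsilon$ lie in a cube of side $C\epsilon/\ell$, which gives the bound.

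For the second bound, split off $\nu_j$ uniform points from the central subinterval of length $1/\ell$ of each cell, where $\nu_j$ is Poisson with mean $\lambda/(2\ell)$. Represent them by sequences as in (a), and condition on everything except the $\nu_j$.

Given two outcomes, let $d$ be the largest difference between corresponding $\nu_j$, and let $y$ be the centre of the cell in which it occurs. Then $|D(y)-D(0)|\ge0.48\,d$. Thus $\mathcal F_\epsilon$ confines each $\nu_j$ to at most $1+5\epsilon$ values, each of probability at most $C(\ell/\lambda)^{1/2}$. ∎

A Poisson variable with integer mean $k\le n$ equals $k$ with probability at least $(en^{1/2})^{-1}$. Consequently an upper bound for a Poisson probability transfers to a sample of size $k$, at the cost of a factor $en^{1/2}$.

### 4.4. Proof of Theorem 3.1

*Upper bounds.* Suppose that $n\le e^{L^2/200}$ and $M_n>40L$. Summing over successive halvings of the bandwidth, we see that for some $h$ a track sweeps out an interval of length $20Lh$ at bandwidths in $[h/2,h]$.

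By (2.1) there are observations $X_i$ within $h$ of the midpoint of that interval, and $X_j$ within $h$ of $X_i+2h$. Take $x_0=X_i$ and $h_0=X_j-X_i\in[h,3h]$. Lemma 4.2 applies with $\lambda=0$ and $A=n$, so $\mathcal F_{0.1}\cap\mathcal O$ holds.

In particular $n\ge m$. This is impossible if $L$ is a sufficiently large multiple of $n^{1/2}$, which proves the upper bound in (a). For (b), condition on $X_i$ and $X_j$, apply Lemma 4.3(a) to the other observations, and sum over pairs. This gives

$$P(M_n>40L)\le en^{5/2}e^{-cL^2},$$

from which the stated bound follows.

*Lower bound in* (a). We use a configuration of $k$ points, which will be needed again below. Start with $1,\ldots,k$, and move the point $a=\lfloor k/2\rfloor$ to $a+e^{-k/16}$. Write $x=k\xi$ and $s^2=k\tau$, where $0.3\le\xi\le0.4$ and $\frac12\le\tau\le1$. Then $\sum_i\phi_s'(x-X_i)$ equals

$$\sum_{j\in\mathbb Z}\phi_s'(x-j)-\sum_{j>k}\phi_s'(x-j)-\sum_{j\le0}\phi_s'(x-j)+\{\phi_s'(x-a-e^{-k/16})-\phi_s'(x-a)\}.\tag{4.8}$$

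Uniformly in $(\xi,\tau)$, the last two terms, with their signs, are

$$\exp\Big\{-\frac{k\xi^2}{2\tau}+o(k)\Big\}\quad\text{and}\quad-\exp\Big\{-\frac k{16}-\frac{k(\frac12-\xi)^2}{2\tau}+o(k)\Big\}.$$

The first term of (4.8) is $O(e^{-\pi^2k})$, by Poisson summation, and the second has size $\exp\{-k(1-\xi)^2/(2\tau)+o(k)\}$. Both are negligible relative to the third.

Hence (4.8) has the sign of $\frac14+\frac18\tau-\xi$, except where that quantity is $o(1)$. A track therefore moves from $3k/8+o(k)$, at bandwidth $k^{1/2}$, to $5k/16+o(k)$. For large $k$ this is a migration of at least $k^{1/2}/17$ bandwidths. Take $k=n$.

Since $\xi^2/(2\tau)\le0.16$, the conclusion survives adding $O(e^{-k/4})$ to (4.8). In particular, it survives moving each point by at most $e^{-k}$.

*Lower bound in* (b). For the standard exponential distribution, $f_s'=\phi_s-f_s$, and $\frac16\le f_s\le1$ on $[0,1]$ for small $s$. Let $h=n^{-1/5}$. By (4.1), $\|\hat f_s'-f_s'\|=O_p(n^{-1/10})$ uniformly in $s\in[h/2,h]$.

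With probability tending to 1, for all these $s$ we therefore have $\hat f_s'(0)>0>\hat f_s'(1)$, and every zero $x\in[0,1]$ satisfies $\frac17\le\phi_s(x)\le2$. The latter implies that $x=\{1+o(1)\}\,s\,(0.4\log n)^{1/2}$. So some track moves by more than $0.3h(\log n)^{1/2}$ between bandwidths $h$ and $h/2$.

### 4.5. Proof of Theorem 3.2

Choose compact intervals $\mathcal I\subset\mathcal I_1\subset\mathcal I_2$, each interior to the next, such that the assumptions hold for $\mathcal I_2$. Apply Bernstein's inequality on a grid of mesh $1/n$, after the quantile transformation. This shows that with probability tending to 1,

$$n|F_n(J)-F(J)|\le C\{1+nF(J)\}^{1/2}\log n\quad\text{for all intervals }J.\tag{4.9}$$

Also with probability tending to 1, the observations in $\mathcal I_2$ are more than $2n^{-3}$ apart. We work on these two events.

*Upper bound.* Put $L=C_1(\log n)^{1/4}$, and note that $\log n=e^{o(L^2)}$. We treat three ranges of bandwidth.

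If $1/\log n\le s\le\delta$, then (4.1) and (4.9) give $|\hat f_s'-f'|\le Cs$ on $\mathcal I_1$. Every mode in $\mathcal I_1$ is then within $Cs$ of one of the finitely many zeros of $f'$ in $\mathcal I_2$, all of which are simple. For small $\delta$, a track that starts in $\mathcal I$ at bandwidth $h\le\delta$ thus moves by at most $Ch$ in this range, and remains bounded away from the ends of $\mathcal I_1$.

If $h\le n^{-3}$, then by (2.1) a track that starts in $\mathcal I_1$ moves by at most $2h$.

It remains to show that, with probability tending to 1, no track with $x_h\in\mathcal I_1$ and $n^{-3}\le h\le1/\log n$ moves by $16Lh$ at bandwidths in $[h/2,h]$. Since $L/\log n\to0$, induction over successive halvings then keeps the tracks in $\mathcal I_1$ and gives $M_n(\mathcal I,\delta)\le32L+C\le33L$ for large $n$.

Such a track visits both of $x_0\pm3Lh_0$, at bandwidths in $[h_0/4,h_0]$, where $h_0\in[h,2h)$ is a power of 2 and $x_0\in h_0\mathbb Z$. These points may be taken in $\mathcal I_2$, and there are $O(n^3)$ possible pairs $(x_0,h_0)$. Put $\lambda=nh_0f(x_0)$ and $B=(1+nh_0)^{1/2}\log n$. Taylor expansion and (4.9) give

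$$|\mu(y)-\lambda y-\tfrac12nh_0^2f'(x_0)y^2|\le C(B+nh_0^3)(1+|y|)^3.\tag{4.10}$$

This holds for all $y$, being trivial when $h_0|y|$ is bounded away from zero. It holds for every centre in $\mathcal I_2$.

The track passes through $x_0$, so (4.5) vanishes at $y=0$ for some $s\in[\frac14,1]$. By (4.10),

$$nh_0^2|f'(x_0)|\le C(B+nh_0^3).$$

The same bound holds at $x_0+3Lh_0$. If $nh_0^3\ge B$, then $|f'|\le Ch_0$ at both points. But $|f''|\ge c$ near any point at which $f'$ is small, so the two values of $f'$ differ by at least $cLh_0$. This is impossible for large $n$. Hence $nh_0^3<B$, and (4.4) holds with $A=C(1+\lambda)^{1/2}\log n$.

Lemma 4.2 now gives $\mathcal F_\epsilon$ with $\epsilon=Ae^{-L^2/3}$. The intensity condition of Lemma 4.3(b) holds because $Lh_0\to0$. If $\lambda\le e^{L^2/200}$, then $\mathcal O$ holds too, and we use the first bound of that lemma. Otherwise we use the second. In both cases the Poisson probability is, for large $n$, at most $e^{-mL^2/500}\le e^{-cL^4}$, with $c$ absolute. The total probability is therefore $O(n^{7/2}e^{-cL^4})$, which tends to zero if the absolute constant $C_1$ is large.

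*Lower bound.* Put $k=\lfloor\frac12(\log n)^{1/2}\rfloor$, and measure length in units of $1/n$. Choose at least $cn/k$ disjoint blocks of length $3k$ in $\mathcal I$, and identify each with $[-k,2k]$. Call a block *good* if it contains exactly $k$ points, each within $e^{-k}$ of the corresponding point of the configuration in Section 4.4.

For a Poisson process of intensity $nF$, the blocks are good independently, each with probability at least

$$e^{-Ck}(ce^{-k})^k\ge e^{-2k^2}\ge n^{-1/2}.$$

The probability that the sample has no good block is thus at most $en^{1/2}\exp(-cn^{1/2}/k)\to0$.

By (4.9), each unit interval in $\mathcal I_2$ contains at most $C\log n$ observations, and the remaining observations are at least $cn$ units away. The observations outside a good block therefore add $O(e^{-k/2}\log n)=O(e^{-k/4})$ to (4.8). It follows that $M_n(\mathcal I,\delta)\ge k^{1/2}/17$.

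### 4.6. Proof of Theorem 3.3

We bound $\hat\theta$ from above, the lower bounds being symmetric. A principal track lies in the convex hull of the data, and cannot cross a curve on which $\hat f_h'<0$.

(a) Take $x_0=0$. Since $|\phi'|\le\phi(1)=-\phi'(1)$ and $|\phi''|\le0.4$,

$$h^2\hat f_h'(h)=n^{-1}\sum_i\phi'(1-X_i/h)\le-\eta\,\phi(1)+0.4\,r/h\le-\eta/10$$

for all $h\ge4r/\eta$. Hence $x_h<h$ for these $h$. Choose $\Lambda\ge2$ with $\Lambda\phi(\Lambda)<\eta/10$. Then (4.2) and (4.3) give $\hat\theta\le4(1+\Lambda)r/\eta$.

(b) Take $\theta=0$. Slicing $f$ horizontally expresses $F$ as a mixture of uniform distributions on nested intervals $[-U_1,U_2]$ containing 0, which we call *layers*. An atom is a layer of length zero. The length $U=U_1+U_2$ has distribution function $G$.

We have $f_h'(x)=E(\kappa)$, where $\kappa$ is the average of $\phi_h'(x-y)$ over $y$ in the layer. If $U>0$,

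$$\kappa=\{\phi_h(x+U_1)-\phi_h(x-U_2)\}/U.\tag{4.11}$$

For $x>0$ this is positive only if $U>2x$, and then it is at most $\phi_h(x+U_1)/(2x)$.

Put $K=G(r)^{-1/2}\ge1$ and $x=r+Kh$. Let $a\le r$ be the supremum of $U_1$ over layers with $U\le r$. Since $|\phi_h'|$ decreases on $[h,\infty)$, these layers contribute at most $-G(r)|\phi_h'(x+a)|$ to $f_h'(x)$. Layers with $\kappa>0$ contain them all, and so contribute at most

$$\frac{\phi_h(x+a)}{2x}\le\frac{h^2}{2x^2}\,|\phi_h'(x+a)|\le\tfrac12G(r)\,|\phi_h'(x+a)|.$$

For $h\ge r/K$ we have $x+a\le3Kh$, and hence $h^2f_h'(x)\le-3\phi(3K)/(2K)$. By (4.1) and the hypothesis, $h^2\hat f_h'(x)\le-\phi(3K)/K$.

Thus $x_h<r+Kh$ for all $h\ge r/K$. Apply (4.2) and (4.3) with $h=r/K$, $x=2r$ and $\Lambda=4K$. Since $4K\phi(4K)<\phi(3K)/K$, we obtain $\hat\theta\le6r$.

### 4.7. Proof of Theorem 3.4

Take $\theta=0$ and put $\gamma(r)=\min(r,1)^{p+1}$. It suffices to bound $P(\hat\theta>Cr)$ when $r\le1$ and $nr^\beta$ exceeds a large constant.

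Consider the layer at height $f(0)-y$ for small $y$ in case (i), or at large height $y$ in case (ii). Both $U_1$ and $U_2$ are of exact order $y^{1/p}$, and the remaining layers contain a fixed neighbourhood of 0. It follows that $c\gamma\le G\le C\gamma$, and that $U_0=\min(U_1,U_2)$ satisfies $U_0\ge c\min(U,1)$. Consequently $P(U_0\le v)\le Cv^{p+1}$ for all $v>0$, and

$$E(e^{-U_0/h})\le C\gamma(h)\quad\text{for all }h>0.\tag{4.12}$$

Put $H(R)=CR^{2p+2-\beta}$, with $C$ so large that $H(R)$ bounds both $F([-R,R])$ and $\gamma(R)$ for $R\le2$. In that range $\gamma(R)^2/H(R)\ge cR^\beta$.

*Bandwidths above $r$.* Let $x=Kh$ with $K\ge2$. Each layer with $U\le\min(h,1)$ has a proportion at least $c$ of its length in $[0,h]$. These layers therefore contribute at most $-cK\phi(K)\gamma(h)$ to $h^2f_h'(x)$. By (4.11) and (4.12), the positive contributions total at most $C\phi(K)\gamma(h)$. Fixing $K$ large, we obtain $c_1>0$ such that

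$$h^2f_h'(Kh)\le-2c_1\gamma(h)\quad\text{for all }h>0.$$

Let $\Delta(R)$ be the supremum of $|F_n(J)-F(J)|$ over intervals $J\subseteq[-R,R]$. Apply Bernstein's inequality to the number of observations in $[-R,R]$, and the DKW inequality conditionally on that number. This gives

$$P\{\Delta(R)>z\}\le C\exp\{-cnz^2/H(R)\}\quad\text{for }R\le2,\ 0<z\le H(R).$$

Sum over $R=2^jr\le2$, and use the DKW inequality directly for $R\ge1$. For any fixed small $\eta>0$ we find that, outside an event of probability $C\exp(-cnr^\beta)$, we have $\Delta(R)\le\eta\gamma(R)$ for all $R\ge r$. In that case, for all $h\ge r$,

$$h^2|\hat f_h'(Kh)-f_h'(Kh)|\le\int|\phi''(K-v)|\,\Delta\{(1+|v|)h\}\,dv\le C\eta\,\gamma(h).$$

Taking $\eta$ small, we obtain $h^2\hat f_h'(Kh)\le-c_1\gamma(h)$ for all $h\ge r$. Hence

$$x_r<Kr\quad\text{and}\quad r^2|\hat f_r'(Kr)|\ge c_1\gamma(r).\tag{4.13}$$

*Bandwidths below $r$.* Let $b=(K+\Lambda)r$ with $\Lambda\ge2$. Then $V(b,r)\le V_0+V_1$, where

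$$V_0=\int_0^{r^2}|f'_{\sqrt t}(b)|\,dt,\qquad V_1=\int_0^{r^2}|\hat f'_{\sqrt t}(b)-f'_{\sqrt t}(b)|\,dt.$$

For each layer, $\int_0^{r^2}|\kappa|\,dt\le1$, as at (4.2). If $U_0\ge2b$, then (4.11) bounds this integral by $(4r/U)\,\phi\{U_0/(2r)\}$. In all cases it is at most $Ce^{-U_0/b}$. By (4.12),

$$V_0\le C\gamma(b)\le C(K+\Lambda)^{p+1}\gamma(r),$$

with $C$ not depending on $\Lambda$.

Unimodality gives $f\le H(r)/r$ outside $[-r,r]$, and every point of $[-r,r]$ is at least $r$ from $b$. Treating these two regions separately, we obtain

$$E\{\phi_s'(b-X_1)^2\}\le\frac{CH(r)}{rs^3}\quad\text{for }s\le r,\qquad E(\zeta_1^2)\le CH(r),$$

where $\zeta_i=2\bar\Phi(|b-X_i|/r)\le1$. The first bound gives $E(V_1)\le C\{H(r)/n\}^{1/2}$, which is at most $\gamma(r)/2$ because $nr^\beta$ is large.

Following Yurinskii (1974), consider the martingale $E(nV_1\mid X_1,\ldots,X_i)$. By the triangle inequality its $i$th increment is bounded by $\zeta_i+E(\zeta_i)\le2$, so its conditional variances total at most $CnH(r)$. Freedman's (1975) inequality states that a martingale with increments bounded by $d$, and total conditional variance at most $v$, exceeds its initial value by $z$ with probability at most $\exp\{-z^2/(2v+2dz)\}$. Therefore

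$$P\{V_1>\gamma(r)\}\le\exp(-cnr^\beta).$$

Finally, fix $\Lambda$ so large that $\Lambda\phi(\Lambda)\{C(K+\Lambda)^{p+1}+1\}<c_1$. If (4.13) holds and $V_1\le\gamma(r)$, then (4.3) gives $\hat\theta\le(K+\Lambda)r$. This completes the proof.
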